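# Scheduling Strategic Reports in Multiplex Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multiplex opinion manipulation game of Ebrahimi and Franceschetti, all reports on all layers are made at once. We ask what a platform can achieve by choosing who reports when, and in view of whom, while leaving its aggregation rule unchanged. The agents have complete information. The platform knows their leverages and misreporting costs, but not their opinions. We show that every public schedule has a unique pure subgame-perfect equilibrium, and we describe the attainable tilted centralities by one inequality for each set of agents. These inequalities are always necessary. They are sufficient, for random schedules, up to an explicit error that vanishes when total manipulability is bounded and each agent's manipulability is small. Up to the same error, we obtain a formula for the least worst-case distortion, attained by an open hearing followed by one sealed ballot. When misreporting is cheap enough, two rounds with random publication remove distortion exactly, for every opinion profile, in the unique pure equilibrium with passive beliefs. In contrast, hearing whole layers in turn can reverse the dilution of manipulation. For $L$ layers with a common stationary distribution and layer-uniform costs, it can raise the ratio of two agents' manipulabilities to the power $2^{L-1}$ in the limit of cheap misreporting, and never to a higher power.

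## 1 Introduction

A platform that merges opinions from several channels must expect some of them to be exaggerated. Ebrahimi and Franceschetti [1] model this as a game on a multiplex network, in which each agent posts a costly report on each layer to move a DeGroot consensus. Each agent's weight in the consensus is then inflated by a *manipulability index*. They show that spreading attention over layers dilutes this index, and they find attention weights that minimize the distortion of a given opinion profile.

Two features of that analysis motivate this paper. First, the optimal attention weights depend on statistics of the opinions, which are what the platform is trying to learn. Second, all reports are simultaneous, although channels usually have calendars: written comments close before a public meeting, and the meeting precedes a ballot. The platform controls this calendar, and it decides what is published along the way.

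We therefore ask: *how much distortion can be removed by timing and disclosure alone, without knowing anyone's opinion?*

#### Paper overview and contributions

A *schedule* divides the $NL$ reports of $N$ agents on $L$ layers into publicly observed rounds. We show that a schedule replaces each manipulability index $K_i$ by a discounted index $H_i$ that does not depend on the opinions (Theorem 4.1). Our main result describes the vectors $(H_i)$ that schedules can produce (Theorem 4.2). The description is an outer bound for every multiplex. With random schedules, it is asymptotically exact when $\sum_iK_i$ is bounded and $\max_iK_i\to0$, for any number of layers.

We then study the schedule that hears one layer at a time, under the hypotheses of the dilution theorem of [1]: a common stationary distribution and layer-uniform costs. Each additional layer can square an agent's advantage (Theorem 5.1). With many layers and sufficiently cheap misreporting, a uniquely most manipulable agent nearly dictates the consensus, even under uniform attention (Theorem 5.2). If the agents also have equal costs or equal centralities, this schedule retains at least a fraction $2\sqrt2-2$ of the worst-case distortion, and the constant is sharp (Theorem 5.3).

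Finally, we solve the design problem, up to the error in Theorem 4.2 (Theorem 6.1). We also give a necessary and sufficient condition for a given two-round schedule to remove distortion exactly once early reports are published at random (Theorem 6.2). Every multiplex has such a schedule when its costs are scaled down enough.

#### A key takeaway

An exaggeration is worth less when others can see it and answer it. Publishing a report early thus acts as a tax on manipulation, which the platform can aim at chosen agents. Applied to entire layers, the tax falls hardest on the agents least able to answer back, and so it helps the strongest manipulator. Applied to the agents whose manipulability is large relative to their centrality, it can restore the sincere consensus.

Sections 2 and 3 cover earlier work and the model, and Sections 4–6 state the results. Section 7 works through two examples, and Section 8 discusses limitations. The proofs are in Appendix A.

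## 2 Related Work

We draw on three lines of work: (i) strategic opinion reporting, (ii) sequential contests and contributions, and (iii) reduced forms in mechanism design.

*Strategic opinion reporting.* The payoffs, leverages and tilted centrality are those of [1], which builds on DeGroot averaging [2] and on the merged dynamics of Shiu and Naghizadeh [3]. The equilibrium of [1] is the one-round case of Theorem 4.1. That paper suggests repeated reporting as future work. Here each report is still made once, and its timing is the design variable. Speaking order has been studied for experts and jurors with private signals [4, 5], and for listeners who average what they hear [6]. In our model nobody learns from a report or changes their opinion. Order matters only because later agents counteract earlier ones.

*Sequential contests and contributions.* The closest design problem is Hinnosaar's [7]. There, identical contestants each act once, and total effort is extremized by full disclosure or by none. Our agents differ and act several times, and the objective concerns the distribution of influence. Observability is known to depress effort in public good provision [8, 9] and lobbying [10], and a small lead is known to discourage rivals in a race [11]. These are the forces behind Section 5, where our contribution is the quantitative bounds. Theorem 4.1 uses standard backward induction for linear-quadratic games [12]. The idea of a commitment observed with some probability, used in Theorem 6.2, appears in [13].

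*Reduced forms.* Doval and Ely [14] characterize the outcomes of a finite game over all extensive forms. We require a single protocol to work for all opinion profiles. Our inequalities are analogous to Border's conditions for auctions [15] and to the scheduling polyhedron of Queyranne [16]. The proofs use the theorems of Shapley [17] and Edmonds [18] on supermodular and submodular functions. To our knowledge, the attainable influence weights and the optimal schedule have not previously been determined for this game.

## 3 Model

### 3.1 Multiplex averaging and misreporting

We recall the model of [1]. Agents $\mathcal V=\{1,\dots,N\}$ interact on $L$ layers with row-stochastic matrices $W^{(l)}$. The attention weights $\alpha_l>0$ sum to one. The merged matrix $\sum_l\alpha_lW^{(l)}$ is primitive, with stationary distribution $\pi$.

Agent $i$ holds an opinion $\theta_i$ and posts $x_i^{(l)}\in\mathbb R$ on layer $l$. By [1, Lemma 3.1], the consensus is
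$$y=\sum_{i,l}\omega_{i,l}x_i^{(l)},\qquad \omega_{i,l}=\alpha_l(\pi^\top W^{(l)})_i,\qquad \sum_l\omega_{i,l}=\pi_i .$$
The sincere consensus is $\bar\theta=\pi^\top\theta$. Given costs $c_{i,l}>0$, agent $i$ minimizes
$$\tfrac12(y-\theta_i)^2+\tfrac12\sum_lc_{i,l}\big(x_i^{(l)}-\theta_i\big)^2 .$$

We call $k_{i,l}=\omega_{i,l}^2/c_{i,l}$ the *capacity* of report $(i,l)$. The manipulability index is $K_i=\sum_lk_{i,l}>0$. We write $K=\sum_iK_i$ and $g_i=K_i/\pi_i$. For a vector $v$ and a set $S$ of agents, $v(S)=\sum_{i\in S}v_i$.

### 3.2 Schedules

A *schedule* is an ordered partition $(R_1,\dots,R_T)$ of the pairs $(i,l)$.

**Assumption 1 (Public rounds).** The schedule is announced in advance. The reports in $R_t$ are chosen simultaneously, after everyone has seen the earlier rounds. The consensus is computed after round $T$.

**Assumption 2 (Information).** The game, including $\theta$, is common knowledge among the agents, as in the Nash analysis of [1]. The platform knows the leverages and costs, but not $\theta$.

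The platform may draw the schedule from a lottery before announcing it. We evaluate a schedule or lottery by its *worst-case distortion*
$$\mathrm{WD}=\max_{\theta\in[0,1]^N}\mathbb E\,|y^*-\bar\theta| ,$$
where $y^*$ is the equilibrium consensus and the expectation is over the draw.

A *hearing-and-ballot* schedule takes some reports one at a time (the hearing), and then takes all remaining reports in a single round (the ballot). Either part may be empty.

## 4 Equilibrium and attainable manipulability

Let $\kappa_{i,t}=\sum_{l:(i,l)\in R_t}k_{i,l}$. Starting from $D_T=b_{i,T}=1$, define for $t=T,\dots,1$
$$m_{i,t}=\frac{b_{i,t}}{D_t},\qquad D_{t-1}=D_t+\sum_j\kappa_{j,t}m_{j,t},\qquad b_{i,t-1}=b_{i,t}+\kappa_{i,t}m_{i,t}^2 .\tag{1}$$
The *effective manipulability* of agent $i$ is $H_i=\sum_t\kappa_{i,t}m_{i,t}$, and $H=\sum_iH_i$.

**Theorem 4.1 (Equilibrium).** *Every schedule has a unique subgame-perfect equilibrium in pure strategies. Its consensus is*
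$$y^*=\sum_i\tilde\pi_i\theta_i,\qquad \tilde\pi_i=\frac{\pi_i+H_i}{1+H}.\tag{2}$$
*The report $(i,l)\in R_t$ equals $\theta_i+m_{i,t}(\omega_{i,l}/c_{i,l})(\theta_i-y^*)$, and $1/D_t\le m_{i,t}\le1$.*

*Intuitive interpretation.* Only a fraction $1/D_t$ of a push made in round $t$ survives the later responses. The factor $b_{i,t}$ credits the agent for the later lies that the push makes unnecessary. Their ratio discounts the report, and it equals one in the last round.

Next, let $\mathcal H$ be the set of $h\in\mathbb R^N$ with $0\le h_i\le K_i$ for all $i$ and
$$K(S)\le h(S)\Big(1+h(\mathcal V\setminus S)+\tfrac12h(S)\Big)\qquad\text{for all }S\subseteq\mathcal V.\tag{3}$$
Write $y_h=(\bar\theta+\sum_ih_i\theta_i)/(1+h(\mathcal V))$ for the consensus that effective manipulabilities $h$ would produce. Our error terms are
$$\varepsilon_p=\sqrt{1+2K}\,\big(\mu+\|\delta\|_p\big)\quad(p=1,2),\qquad \mu=\max_iK_i,\qquad \delta_i=\max_lk_{i,l}.$$

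**Theorem 4.2 (Attainable manipulability).** *For every multiplex, attention profile and cost structure:*

*(a) Every schedule has $(H_i)_{i\in\mathcal V}\in\mathcal H$. In particular, $\sqrt{1+2K}-1\le H\le K$.*

*(b) For every $h\in\mathcal H$, some lottery over hearing-and-ballot schedules has $\mathbb E|y^*-y_h|\le\varepsilon_2$ for all $\theta\in[0,1]^N$. Each schedule in its support has $|y^*-y_h|\le\varepsilon_1$ for all $\theta\in[0,1]^N$.*

*Intuitive interpretation.* Inequality (3) says that a group cannot be discounted by more than it would be if it spoke first, in tiny installments. Part (b) says that, up to the error, there is no other obstruction.

Since $\|\delta\|_2\le\sqrt{K\mu}$, we have $\varepsilon_2=O(\sqrt\mu)$ when $K$ is bounded, for any $L$. This is $O(N^{-1/2})$ if the indices $K_i$ are comparable. If each agent's capacity is spread evenly over the layers, then $\|\delta\|_1=K/L$, so with many layers no lottery is needed.

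## 5 Does hearing the layers in turn help?

In this section the layers share the stationary distribution $\pi$, and $c_{i,l}=c_i$. Then $k_{i,l}=\alpha_l^2\gamma_i$, where $\gamma_i=\pi_i^2/c_i$. With simultaneous reports and uniform attention, adding layers never increases distortion in this setting [1, Theorem 6.1(a)]. We consider the *layer-by-layer* schedule, in which round $t$ consists of all reports on layer $t$.

### 5.1 Amplification

**Theorem 5.1 (Iterated squaring).** *Assume a common stationary distribution, layer-uniform costs and the layer-by-layer schedule. If $\gamma_i\ge\gamma_j$, then*
$$\frac{\gamma_i}{\gamma_j}\le\frac{H_i}{H_j}\le\Big(\frac{\gamma_i}{\gamma_j}\Big)^{2^{L-1}} .$$
*The exponent is optimal. If $\alpha_l\propto\eta^l$ and all costs are multiplied by $\eta^{2L}$, then*
$$\tilde\pi_i\to\frac{\gamma_i^{2^{L-1}}}{\sum_j\gamma_j^{2^{L-1}}}\qquad\text{as }\eta\to0 .$$

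Amplification does not require such uneven attention.

**Theorem 5.2 (Dictatorship).** *Under the assumptions of Theorem 5.1, suppose that $\gamma_1>\gamma_j$ for all $j\ne1$. Let $\Pi=\prod_{j\ne1}(1-\gamma_j/\gamma_1)$ and $M=K_1/(1+2\delta_1)$. For every attention profile, $H_1\ge\Pi K_1$ and*
$$1-\tilde\pi_1\le\frac{1+3\log(1+M)}{\Pi^5M}.$$
*Under uniform attention, $1/M=L/\gamma_1+2/L$. Hence $\tilde\pi_1\to1$ if $L\to\infty$ and $\gamma_1/L\to\infty$, with $N$ and the ratios $\gamma_j/\gamma_1$ fixed.*

*Intuitive interpretation.* The strongest agent expects less resistance in the last round than its rivals do, so it is discounted less in the round before. Its advantage there is larger, and the argument repeats. With simultaneous reports, the second limit would give agent 1 only the weight $\gamma_1/\sum_j\gamma_j$. For fixed costs and uniform attention, dilution does eventually prevail, since $H\le K\to0$ as $L\to\infty$.

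### 5.2 A limit on the benefit

**Theorem 5.3 (Limited benefit).** *Under the assumptions of Theorem 5.1, suppose that all $c_i$ are equal or that $\pi$ is uniform. Let $\mathrm{WD}_0$ be the worst-case distortion of simultaneous reporting with the same attention weights. Then*
$$\mathrm{WD}\ge(2\sqrt2-2)\,\mathrm{WD}_0 ,$$
*and the constant cannot be increased.*

*Intuitive interpretation.* In these populations, opening each layer to public reply saves at most about $17\%$ of the worst-case distortion. It can also multiply that distortion by an arbitrarily large factor. For two equally central agents with nearly equal costs, $\mathrm{WD}_0$ is close to $0$, while Theorem 5.2 allows $\mathrm{WD}$ close to $1/2$.

## 6 Choosing the schedule

We return to arbitrary layers and costs. Label the agents so that $g_1\ge\dots\ge g_N$, and let $S_j=\{1,\dots,j\}$, with $S_0=\emptyset$.

### 6.1 Public schedules

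For $\lambda\in\Lambda=[\sqrt{1+2K}-1,\,K]$ and $u\in[0,K]$, define
$$f_\lambda(u)=\max\Big\{1+\lambda-\sqrt{(1+\lambda)^2-2u},\ \ \lambda-K+u\Big\},\tag{4}$$
$$\Phi=\min_{\lambda\in\Lambda}\ \max_{0\le j\le N}\ \frac{f_\lambda(K(S_j))-\lambda\,\pi(S_j)}{1+\lambda}.\tag{5}$$

**Theorem 6.1 (Optimal schedule).** *For every multiplex, attention profile and cost structure:*

*(a) Every lottery over schedules has $\mathrm{WD}\ge\Phi$. Some lottery over hearing-and-ballot schedules has $\mathrm{WD}\le\Phi+\varepsilon_2$, and some single such schedule has $\mathrm{WD}\le\Phi+\varepsilon_1$.*

*(b) $\Phi=0$ if and only if*
$$\frac{K(S_j)}{\pi(S_j)}\le g_N+g_N^2\Big(1-\frac{\pi(S_j)}2\Big)\qquad\text{for }j=1,\dots,N.\tag{6}$$
*In particular, $g_1\le g_N+g_N^2/2$ is sufficient, and $g_1\le g_N+g_N^2$ is necessary.*

*Intuitive interpretation.* A search over all ordered partitions of $NL$ reports reduces to a search over one number, the total effective manipulability $\lambda$. Part (b) shows that timing can offset differences in manipulability of the order of the *square* of its lowest level. Scaling all costs down increases $g_N^2$ faster than $g_1$. Cheaper lying therefore makes (6) easier to satisfy, because it makes the threat of a reply stronger.

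### 6.2 Random publication

There are finitely many schedules, so an exact solution calls for a continuous instrument. Fix a two-round schedule and relax Assumption 1 as follows. After round 1, the platform publishes agent $i$'s reports with an announced probability $q_i$, independently across agents.

We consider perfect Bayesian equilibria in pure strategies with *passive beliefs*: whatever an agent observes, it believes that the unpublished reports of the others take their equilibrium values.

**Theorem 6.2 (Exact removal of distortion).** *Let $(H_i)$ be the effective manipulabilities of a two-round schedule under full publication.*

*(a) For every $q\in[0,1]^N$, there is a unique pure equilibrium with passive beliefs. Its consensus is deterministic, and is given by (2) with each $H_i$ replaced by $H_i(q)=(1-q_i)K_i+q_iH_i$.*

*(b) Some $q$ gives $y^*=\bar\theta$ for every $\theta\in\mathbb R^N$ if and only if $H_i\le g_N\pi_i$ for all $i$.*

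*(c) If $g_1/g_N\le1+K_N$, this is achieved by placing exactly the reports of agent $N$ in round 2 and setting*
$$q_i=\Big(1+\frac1{K_N}\Big)\Big(1-\frac{g_N}{g_i}\Big).$$
*For every multiplex and attention profile, this condition holds once all costs are multiplied by a sufficiently small common factor.*

*Intuitive interpretation.* In equilibrium, publication tells the agents nothing new, so it adds no noise. It only changes what a deviation would earn. The agents still exaggerate, but their effective manipulabilities are proportional to their centralities, so the exaggerations cancel whatever the opinions are.

Attention weights alone cannot do this in general. In the setting of Section 5, $g_i$ is proportional to $\pi_i/c_i$ for every $\alpha$. Some opinion profile is then distorted unless these ratios are all equal.

## 7 Numerical illustration

**Example 7.1 (Reversal and repair).** In the setting of Section 5, let $\pi=(1/2,1/2)$ and $\gamma=(24,16)$, with uniform attention. Formulas (1) and (2) and Theorem 6.2 give the following values.

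| Protocol | Effective manipulabilities | WD |
|---|---|---|
| One layer | $(24,\,16)$ | $4/41\approx0.098$ |
| Two layers, simultaneous | $(12,\,8)$ | $2/21\approx0.095$ |
| Two layers, layer-by-layer | $(108/11,\,64/11)$ | $22/183\approx0.120$ |
| Two layers, agent 1 first, $q_1=3/8$ | $(8,\,8)$ | $0$ |

**Example 7.2 (A large population).** Let $\pi$ be uniform. Half of the agents have $g_i=2$, and the other half have $g_i=G>2$. Condition (6) holds exactly when $G\le5$. At $G=5$ we have $K=7/2$, and simultaneous reporting has $\mathrm{WD}=1/6$ for every even $N$. Theorem 6.1 reduces this to $O(N^{-1/2})$.

To see the balance, put the less manipulable half in the ballot, where its effective manipulability is $1$. The other half has capacity $5/2$ and speaks in the hearing. As $N\to\infty$, this raises $D^2$ from $4$ to $9$, so its effective manipulability tends to $3-2=1$ as well.

## 8 Conclusion

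We have determined, up to an explicit error, which tilted centralities a platform can induce by ordering the reports on a multiplex network, and how much distortion must remain. When misreporting is cheap enough, random publication removes all of it. Hearing the layers in turn, by contrast, can hand the consensus to one agent.

The results have limits. They use quadratic losses, complete information among the agents, and a platform that knows the costs. The errors in Theorems 4.2 and 6.1 are informative only when individual agents are small, and the exact optimum over public schedules with a few large agents remains open. Finally, scheduling does little when lying is expensive, since Theorem 4.2(a) gives $\sum_i(K_i-H_i)\le K^2/2$.

## A Proofs

We use two classical results on set functions that vanish at $\emptyset$.

- **Shapley [17].** If $v$ is supermodular, then $\{h:h(\mathcal V)=v(\mathcal V),\ h(S)\ge v(S)\ \forall S\}$ is the convex hull of the marginal vectors. The marginal vector of an ordering has entries $v(P_i\cup\{i\})-v(P_i)$, where $P_i$ is the set of predecessors of $i$.
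- **Edmonds [18].** If $F$ is submodular, then $\min_SF(S)$ is the maximum of $\sum_i\min\{x_i,0\}$ over $\{x:x(\mathcal V)=F(\mathcal V),\ x(S)\le F(S)\ \forall S\}$.

### A.1 Proof of Theorem 4.1

Backward induction in (1) gives $1\le b_{i,t}\le D_t$, because $m_{i,t}\le1$ implies $\kappa_{i,t}m_{i,t}^2\le\kappa_{i,t}m_{i,t}$. Hence
$$1/D_t\le m_{i,t}\le1,\qquad 1\le b_{i,t}\le1+K_i .\tag{7}$$

Put $\xi_{i,l}=x_i^{(l)}-\theta_i$. The *tally* of a history is $z=\bar\theta+\sum\omega_{i,l}\xi_{i,l}$, summed over the reports already made. Let $\Theta_t=\sum_{s>t}\sum_i\kappa_{i,s}m_{i,s}\theta_i$. We claim that every subgame following round $t$, with tally $z$, has these properties:

- it has a unique pure subgame-perfect equilibrium;
- the resulting consensus satisfies $D_ty=z+\Theta_t$;
- agent $i$'s loss, excluding sunk costs, is $\frac12b_{i,t}(y-\theta_i)^2$.

For $t=T$ this holds because $y=z$. Assume it for $t$, and let $z$ be the tally before round $t$. In that round, agent $i$ minimizes
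$$\tfrac12b_{i,t}(y-\theta_i)^2+\tfrac12\sum_{l:(i,l)\in R_t}c_{i,l}\xi_{i,l}^2,\qquad\text{where } D_ty=z+\Theta_t+\sum_{(j,l)\in R_t}\omega_{j,l}\xi_{j,l}.$$
The objective is strictly convex in the agent's own reports. Equilibrium is therefore equivalent to
$$c_{i,l}\xi_{i,l}=m_{i,t}\omega_{i,l}(\theta_i-y)\qquad\text{for all }(i,l)\in R_t.$$
Substitution gives $D_ty=z+\Theta_t+\sum_j\kappa_{j,t}m_{j,t}(\theta_j-y)$, that is, $D_{t-1}y=z+\Theta_{t-1}$. The system thus has exactly one solution. Agent $i$ pays $\frac12\kappa_{i,t}m_{i,t}^2(y-\theta_i)^2$ in this round, which gives the coefficient $b_{i,t-1}$ and completes the induction.

At $t=0$ we have $z=\bar\theta$, $D_0=1+H$ and $\Theta_0=\sum_iH_i\theta_i$. This gives (2). ∎

### A.2 Proof of Theorem 4.2

**(a)** By (7), $0\le H_i\le K_i$. Fix $S$, and let $\sigma_t=\sum_{s\le t}\sum_{i\in S}\kappa_{i,s}m_{i,s}$. Then $D_t\le1+H-\sigma_t$. Since $D_tm_{i,t}\ge1$,
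$$K(S)\le\sum_tD_t(\sigma_t-\sigma_{t-1})\le\sum_t(1+H-\sigma_t)(\sigma_t-\sigma_{t-1})\le\int_0^{H(S)}(1+H-v)\,dv .$$
This is (3). For $S=\mathcal V$, it reads $(1+H)^2\ge1+2K$.

**(b)** *Step 1: slices of $\mathcal H$.* With $\Lambda$ and $f_\lambda$ as in (4), we claim that
$$h\in\mathcal H\iff\lambda:=h(\mathcal V)\in\Lambda\ \text{ and }\ h(S)\ge f_\lambda(K(S))\text{ for all }S.\tag{8}$$
Either side implies $h\ge0$ and $\lambda\in\Lambda$. Given these, (3) is equivalent to
$$(1+\lambda-h(S))^2\le(1+\lambda)^2-2K(S).$$
As $1+\lambda-h(S)>0$, this says that $h(S)$ is at least the first term of (4) at $u=K(S)$. The condition for the second term reads $h(\mathcal V\setminus S)\le K(\mathcal V\setminus S)$. It holds for all $S$ exactly when $h_i\le K_i$ for all $i$. This proves (8).

Let $a=\sqrt{(1+\lambda)^2-1-2K}\in[0,K]$. The first term of (4) minus the second equals $1+(K-u)-\sqrt{1+a^2+2(K-u)}$, which is nonnegative exactly when $u\le K-a$. Hence $f_\lambda(0)=0$, $f_\lambda(K)=\lambda$, and $f_\lambda(u)=\int_0^u\psi$, where
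$$\psi(u)=\begin{cases}\big(1+a^2+2(K-u)\big)^{-1/2},&u<K-a,\\ 1,&u\ge K-a.\end{cases}$$
The function $\psi$ is nondecreasing, with values in $(0,1]$. So $f_\lambda$ is convex, and $S\mapsto f_\lambda(K(S))$ is supermodular.

*Step 2: a fractional schedule.* Fix $h\in\mathcal H$. An ordering of the agents divides $[0,K)$ into consecutive intervals $J_i$ of lengths $K_i$, and its marginal vector is $(\int_{J_i}\psi)_i$. By (8) and Shapley's theorem, $h$ is a convex combination of these vectors. The same combination of the indicators of the $J_i$ gives functions $\nu_i\ge0$ on $[0,K)$ with
$$\sum_i\nu_i=1,\qquad\int\nu_i=K_i,\qquad\int\psi\,\nu_i=h_i .$$

*Step 3: rounding.* Reports of zero capacity do not affect (1). We place them in the ballot and ignore them.

For each $i$, divide $[0,K)$ into consecutive intervals $I_{i,l}$ with $\int_{I_{i,l}}\nu_i=k_{i,l}$. Draw independent time stamps $\tau_{i,l}\in I_{i,l}$ with densities $\nu_i/k_{i,l}$ on these intervals. The stamps are almost surely distinct. Reports with stamps below $K-a$ form the hearing, in increasing order of their stamps. The rest form the ballot.

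For a nondecreasing $\varphi:[0,K)\to[0,1]$, let
$$Z_i(\varphi)=\sum_lk_{i,l}\varphi(\tau_{i,l})-\int\varphi\,\nu_i .$$
For fixed $\varphi$, these variables have mean zero and are independent across $i$. For every realization and every such $\varphi$, we have $|Z_i(\varphi)|\le\delta_i$, because the oscillations of $\varphi$ on the intervals $I_{i,l}$ sum to at most one.

Call a random variable $X$ *small* if $|X|\le\|\delta\|_1$ always and $\mathbb E|X|\le\|\delta\|_2$. Taking second moments shows that $\sum_is_iZ_i(\varphi)$ is small for all constants $|s_i|\le1$.

Let $A$ be the capacity of the ballot. Then $A-a=\sum_iZ_i(\mathbf 1_{[K-a,K)})$ is small.

For a report $r=(i,l)$, let $Q_r$ be the total capacity of the reports with stamps greater than $\tau_r$. Then
$$Q_r-(K-\tau_r)=\sum_jZ_j(\mathbf 1_{(\tau_r,K)}).$$
This is also small. Indeed, given agent $i$'s stamps, the term $j=i$ is a constant of size at most $\delta_i$, and the other terms are independent and centered. The conditional second moment is therefore at most $\|\delta\|_2^2$.

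*Step 4: the discounts.* Write $D_r$ and $m_r$ for the values $D_t$ and $m_{i,t}$ in the round of report $r=(i,l)$. A hearing round in which agent $j$ makes a report of capacity $k$ satisfies, by (1) and (7),
$$D_{t-1}^2-D_t^2=k(2b_{j,t}+km_{j,t}^2)=k(b_{j,t}+b_{j,t-1})\in[2k,\,2k(1+\mu)].$$
In the last hearing round, $D_t=1+A$. Thus every hearing report $r$ has
$$G_r^2\le D_r^2\le(1+\mu)G_r^2,\qquad G_r^2=(1+A)^2+2(Q_r-A)=1+A^2+2Q_r .$$
With (7) and $G_r\ge1$, this gives $|m_r-1/G_r|\le\mu$. Both partial derivatives of $(A,Q)\mapsto(1+A^2+2Q)^{-1/2}$ have absolute value at most one for $A,Q\ge0$. Therefore
$$|m_r-\psi(\tau_r)|\le\mu+|A-a|+|Q_r-(K-\tau_r)| .\tag{9}$$
For a ballot report, $m_r=\psi(\tau_r)=1$, so (9) holds as well.

*Step 5: the consensus.* By the definitions of $y^*$ and $y_h$,
$$\begin{aligned}(1+H)(y^*-y_h)&=\sum_i(H_i-h_i)(\theta_i-y_h)\\&=\sum_{r=(i,l)}k_r\big(m_r-\psi(\tau_r)\big)(\theta_i-y_h)+\sum_iZ_i(\psi)(\theta_i-y_h).\end{aligned}$$
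Here $|\theta_i-y_h|\le1$, so the last sum is small. By (9), the absolute value of the right side is at most
$$K(\mu+2\|\delta\|_p)+\|\delta\|_p\le(1+2K)(\mu+\|\delta\|_p).$$
This holds for every realization with $p=1$, and in expectation with $p=2$. Dividing by $1+H\ge\sqrt{1+2K}$ proves both claims. ∎

### A.3 Proof of Theorem 5.1

Put $w_{i,t}=\kappa_{i,t}m_{i,t}/D_t=\alpha_t^2\gamma_ib_{i,t}/D_t^2$ and $\bar w_t=\sum_iw_{i,t}$. Then (1) gives
$$D_{t-1}=D_t(1+\bar w_t),\qquad b_{i,t-1}=b_{i,t}(1+w_{i,t}),\qquad H_i=\sum_tD_tw_{i,t}.\tag{10}$$
The ratio $\rho_t=w_{i,t}/w_{j,t}$ satisfies $\rho_L=\gamma_i/\gamma_j\ge1$ and
$$\rho_{t-1}=\rho_t\,\frac{1+w_{i,t}}{1+w_{j,t}}\in[\rho_t,\rho_t^2].$$
So $\rho_1,\dots,\rho_L$ all lie between the stated bounds. By (10), $H_i/H_j$ is a weighted average of them.

For the limit, let $\gamma_i$ denote the values before scaling. Then $\eta^2w_{i,L}\to\gamma_i$, and
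$$\eta^2w_{i,t-1}=\frac{w_{i,t}(1+w_{i,t})}{(1+\bar w_t)^2}.$$
By backward induction, $\eta^2w_{i,t}\to C_t\gamma_i^{2^{L-t}}$, with $C_t>0$ independent of $i$. Finally, $\pi_i+\sum_{t\ge2}D_tw_{i,t}\le D_1$ and $1+H=D_1(1+\bar w_1)$, so
$$\frac{w_{i,1}}{1+\bar w_1}\le\tilde\pi_i\le\frac{1+w_{i,1}}{1+\bar w_1}.$$
Both sides tend to the stated limit. Since $H\to\infty$, the ratio $H_i/H_j$ has the same limit as $\tilde\pi_i/\tilde\pi_j$. ∎

### A.4 Proof of Theorem 5.2

*The leader's discount.* Fix $j\ne1$. Let $\beta_j=\gamma_j/\gamma_1$, and now put $\rho_t=\beta_jb_{j,t}/b_{1,t}$ for $0\le t\le L$. Then $w_{j,t}=\rho_tw_{1,t}$, and (10) gives
$$1-\rho_{t-1}=(1-\rho_t)\Big(1+\frac{w_{j,t}}{1+w_{1,t}}\Big).$$
Since $\rho_L=\beta_j$ and $\rho_0>0$,
$$\prod_{t=1}^L\Big(1+\frac{w_{j,t}}{1+w_{1,t}}\Big)\le\frac1{1-\beta_j}.\tag{11}$$
Consequently
$$\frac1{m_{1,t}}=\prod_{s>t}\Big(1+\sum_{j\ne1}\frac{w_{j,s}}{1+w_{1,s}}\Big)\le\frac1\Pi .$$
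Thus $H_1\ge\Pi K_1$ and $D_t\ge\Pi v_t$, where $v_t=\sum_{s>t}k_{1,s}$.

*The other agents' coefficients.* Let $B=1+2\delta_1$. Let $t_0$ be the smallest $t$ with $w_{1,t}>1$, or $L+1$ if there is none. In the first case $D_{t_0}<\delta_1$, so $b_{j,t_0-1}\le D_{t_0}+\kappa_{j,t_0}\le2\delta_1$. In the second case $b_{j,t_0-1}=1$.

For $t<t_0$ we have $w_{1,t}\le1$, and hence $1+w_{j,t}\le\big(1+w_{j,t}/(1+w_{1,t})\big)^2$. By (10) and (11), $b_{j,t}\le b_{j,0}\le B/\Pi^2$ for all $t$.

*Summation.* Put $X=B/\Pi^3\ge\delta_1$. Since $v_{t-1}\le v_t+X$,
$$m_{j,t}\le\frac{X}{\max\{X,v_t\}}\le\frac{3X}{X+v_{t-1}} .$$
Comparing the sum with an integral,
$$H_j=\beta_j\sum_t(v_{t-1}-v_t)m_{j,t}\le3\beta_jX\log\Big(1+\frac{K_1}X\Big)\le3\beta_jX\log(1+M).$$
Also $\sum_{j\ne1}\beta_j\le\log(1/\Pi)\le1/\Pi$. Therefore
$$1-\tilde\pi_1\le\frac{1+\sum_{j\ne1}H_j}{\Pi K_1}\le\frac{1+3B\Pi^{-4}\log(1+M)}{\Pi K_1}\le\frac{1+3\log(1+M)}{\Pi^5M}.$$
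Under uniform attention, $K_1=\gamma_1/L$ and $\delta_1=\gamma_1/L^2$, which gives the formula for $M$. ∎

### A.5 Proof of Theorem 5.3

By (2), a single schedule has
$$\mathrm{WD}=\frac H{1+H}\max_S\Big(\frac{H(S)}H-\pi(S)\Big).\tag{12}$$
For simultaneous reporting, $H_i=K_i$, and the maximum is attained at $S=\{i:g_i>K\}$.

Under either hypothesis, $g_i$ is an increasing function of $\gamma_i$. Theorem 5.1 therefore gives $H_i/K_i\ge H_j/K_j$ for $i\in S$ and $j\notin S$. It follows that $H(S)/H\ge K(S)/K$.

With $d=\sqrt{1+2K}$, Theorem 4.2(a) gives
$$\frac{H/(1+H)}{K/(1+K)}\ge\frac{d^2+1}{d(d+1)}=2\sqrt2-2+\frac{\big((\sqrt2-1)d-1\big)^2}{d(d+1)} .$$
This proves the inequality.

For sharpness, let $N=L$ be even, with $\pi$ and $\alpha$ uniform. Choose the costs so that $K=1+\sqrt2$ and half of the agents have twice the index of the others. As $N\to\infty$, we have $\mu\to0$.

By (7), the ratios $H_i/K_i$ agree up to a factor $1+\mu$. So the maximum in (12) tends to $1/6$, its value under simultaneous reporting. Moreover,
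$$D_{t-1}^2-D_t^2\le2(1+\mu)K/L+K^2/L^2 .$$
Together with Theorem 4.2(a), this gives $1+H\to d=1+\sqrt2$. Hence $\mathrm{WD}/\mathrm{WD}_0\to2\sqrt2-2$. ∎

### A.6 Proof of Theorem 6.1

For $h\in\mathcal H$ with $h(\mathcal V)=\lambda$, let
$$\Delta(h)=\max_{\theta\in[0,1]^N}|y_h-\bar\theta|=\frac{\sum_i(h_i-\lambda\pi_i)^+}{1+\lambda}.$$
We first show that $\min_{\mathcal H}\Delta=\Phi$.

Fix $\lambda\in\Lambda$. The function $F(S)=\lambda\pi(S)-f_\lambda(K(S))$ is submodular and vanishes at $\emptyset$ and $\mathcal V$. By (8), the vectors $x=\lambda\pi-h$ with $h\in\mathcal H$ and $h(\mathcal V)=\lambda$ are exactly those in Edmonds' theorem. The least value of $\sum_i(h_i-\lambda\pi_i)^+$ among them is therefore $-\min_SF(S)$.

Let $S$ minimize $F$, and put $s=\psi(K(S))>0$. The set $S'=\{i:sK_i>\lambda\pi_i\}$ is one of the $S_j$. By convexity of $f_\lambda$,
$$F(S)-F(S')\ge\big(sK(S')-\lambda\pi(S')\big)-\big(sK(S)-\lambda\pi(S)\big)\ge0 .$$
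So $S'$ also minimizes $F$. Minimizing over $\lambda$ gives (5).

**(a)** The upper bounds follow by applying Theorem 4.2(b) to a minimizer of $\Delta$.

For the lower bound, substitute $p=h/(1+h(\mathcal V))$ and $z=1-p(\mathcal V)$, so that $h=p/z$. The image of $\mathcal H$ is defined by
$$z>0,\qquad 0\le p_i\le zK_i,\qquad (1-p(S))^2+2K(S)z^2\le1\ \text{ for all }S.$$
This set is convex, and $y_h-\bar\theta=\sum_ip_i(\theta_i-\bar\theta)$ is linear in $p$. By Theorem 4.2(a), every lottery therefore has some $h\in\mathcal H$ with $\mathbb Ey^*=y_h$ for all $\theta$. Jensen's inequality gives $\mathrm{WD}\ge\Delta(h)\ge\Phi$.

**(b)** If $\Phi=0$, then $\lambda\pi\in\mathcal H$ for some $\lambda$. This means that $\lambda\le g_N$ and
$$K(S)\le\lambda\pi(S)+\lambda^2\pi(S)\big(1-\pi(S)/2\big)\qquad\text{for all }S.$$
The right side increases with $\lambda$, so (6) follows.

Conversely, assume (6) and take $\lambda=g_N\le K$. The case $j=N$ gives $\lambda\in\Lambda$. The calculation proving (8), together with $\lambda\pi_i\le K_i$, gives $f_\lambda(K(S_j))\le\lambda\pi(S_j)$ for all $j$. Hence $\Phi=0$.

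The last two statements follow from $K(S_j)/\pi(S_j)\le g_1$, which is an equality for $j=1$. ∎

### A.7 Proof of Theorem 6.2

**(a)** Write $a_i=\kappa_{i,2}$ and $A=\sum_ia_i$. Fix candidate first-round misreports $\xi^*$.

After any public history, compute a tally from the published reports, using $\xi^*$ for the unpublished ones. Under passive beliefs, every agent without an unpublished deviation believes this tally, and believes that the others do too. The second-round reports prescribed at these information sets must thus form the unique one-round equilibrium for that tally (Section A.1). An agent with an unpublished deviation has a unique best response to them. Hence $\xi^*$ determines all second-round strategies. If nobody deviates, they lead to the same consensus $y$ whichever reports are published.

Suppose that agent $i$ changes its first-round reports and shifts the tally by $e$.

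- If they are published, everyone responds, and the consensus becomes $y+e/(1+A)$.
- If not, only $i$ adjusts. The one-round formula with $i$ as sole mover gives the consensus $y+e/(1+a_i)$.

In both cases, the loss excluding first-round costs is $(1+a_i)/2$ times the squared distance from the consensus to $\theta_i$. The expected loss is therefore
$$\frac{1+a_i}2\Big[q_i\Big(y-\theta_i+\frac e{1+A}\Big)^2+(1-q_i)\Big(y-\theta_i+\frac e{1+a_i}\Big)^2\Big]+\frac12\sum_{l:(i,l)\in R_1}c_{i,l}\xi_{i,l}^2 .$$
This is strictly convex in the agent's first-round reports. So $\xi^*$ is an equilibrium exactly when, for every $(i,l)\in R_1$,
$$c_{i,l}\xi^*_{i,l}=\Big(1-q_i+q_i\frac{1+a_i}{1+A}\Big)\omega_{i,l}(\theta_i-y).$$
Since $H_i=a_i+\kappa_{i,1}(1+a_i)/(1+A)$, summing the contributions of both rounds gives
$$y=\bar\theta+\sum_iH_i(q)(\theta_i-y).$$
This equation has a unique solution, which determines a unique $\xi^*$ satisfying the conditions above.

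**(b)** The consensus equals $\bar\theta$ for all $\theta$ exactly when $H_i(q)=\lambda\pi_i$ for all $i$ and some $\lambda$. Each $H_i(q)$ ranges independently over $[H_i,K_i]$. A suitable $q$ therefore exists if and only if the intervals $[H_i/\pi_i,\,g_i]$ have a common point. This is the stated condition.

**(c)** For this schedule, $H_N=K_N$, and $H_i=K_i/(1+K_N)$ for $i\ne N$. The hypothesis puts each stated $q_i$ in $[0,1]$, and substitution gives $H_i(q)=g_N\pi_i$. Multiplying all costs by $\eta$ leaves $g_1/g_N$ unchanged and divides $K_N$ by $\eta$. The hypothesis thus holds for all sufficiently small $\eta$. ∎
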